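\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\EX}{\mathrm{E}_{\mathbf X}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Optimal Functional and Parametric Rates in a Location-Scale Model with a Common Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ curves that share an unknown shape up to location and scale, each observed at $T$ points, Ma, Feng, Chen and Ying introduced an estimator that alternates local linear smoothing with least squares. Their main theorem gives the rate $T^{-1/2}$ for the parameters and, when $n=O(T^{1/4})$, the rate $(nT)^{-2/5}$ for the shape. A short, self-contained proof is given here. It replaces the successive bias and variance expansions by two $2\times2$ systems of normal equations and the fact that the smoother matrix has bounded row and column sums. The errors need only a finite variance, and the designs of different curves may be dependent. The same equations yield the leading terms and asymptotic normality. An example shows that the mean squared error form of the theorem requires the removal of an event of vanishing probability.
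\end{abstract}

\section{Introduction}

The subject of this paper is the regression model
\begin{equation}\label{model}
y_{it}=\alpha_i+\beta_i m(x_{it})+\sigma_i(x_{it})\epsilon_{it},\qquad i=1,\ldots,n,\quad t=1,\ldots,T,
\end{equation}
in which the locations $\alpha_i$, the scales $\beta_i$ and the common shape $m(\cdot)$ are unknown. The normalization is $\alpha_1=0$, $\beta_1=1$. The errors $\epsilon_{it}$ are i.i.d.\ with mean $0$ and variance $1$, and are independent of the covariates.

\citet{MFCY}, hereafter MFCY, used \eqref{model} to describe mass spectra, with one curve for each patient. They smooth the first curve, regress every other curve on the result, and smooth the rescaled curves together. Their main conclusion is Theorem 3 (all references are to the 2013 arXiv version). It says that one such pass estimates $(\alpha_i,\beta_i)$ at the rate $T^{-1/2}$ and, if $n=O(T^{1/4})$, estimates $m(x)$ at the rate $(nT)^{-2/5}$. Their Theorem 4 adds asymptotic normality. To reach these results they expand the estimator of each step as a ratio of random sums and substitute the expansion into the next step. Normality takes a further fourth-moment calculation.

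Model \eqref{model} belongs to the shape invariant family of \citet{Lawton}. For that family, \citet{HM} obtained asymptotically normal parameter estimators by kernel methods, and \citet{KE} analyzed an iteration between least squares and kernel smoothing that is close to the procedure of MFCY. \citet{Vimond} constructed efficient estimators for a fixed number of periodic curves with Gaussian errors on a regular grid. These papers treat other estimators. \citet{ZAP} applied shrinkage to the parameters of \eqref{model}. We know of no proof of the theorem of MFCY besides the original one.

In this paper we prove the theorem without expanding any estimator. Each step is a least squares fit, so its error solves an exact linear system, and it suffices to bound the matrix from below and the right side in mean square. The tools are classical. The entrywise and row-sum bounds for local polynomial weights are as in \citet[Lemma 1.3]{Tsybakov}. Control of a smoother through its transpose appears in \citet{Speckman}, and an averaged form of the column-sum bound is among the conditions of \citet{Stone}. Splitting a plug-in error into a linear term and a quadratic remainder is standard in semiparametric theory; see \citet{Newey}. What is new is the short argument that combines them, and we prove each bound that we use.

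\section{Main Results}

We recall the estimator and then state the results. The main one is Theorem \ref{th1}, which depends only on Lemmas \ref{lm1} and \ref{lm2}. All proofs are in the Appendix.

\subsection{The multi-step estimator}

Let $K_g(u)=K(u/g)/g$, and let $h$ and $h^*$ be two bandwidths.
\begin{itemize}
\item[(a)] The initial estimator $\tilde m(z)$ is the value of $\theta_0$ at the minimum of
\[
\sum_tK_h(x_{1t}-z)\{y_{1t}-\theta_0-\theta_1(x_{1t}-z)\}^2 .
\]
\item[(b)] For $i\ge2$, the pair $(\hat\alpha_i,\hat\beta_i)$ minimizes $\sum_t\{y_{it}-\alpha-\beta\tilde m(x_{it})\}^2$. For the first curve, $(\hat\alpha_1,\hat\beta_1)=(0,1)$.
\item[(c)] The final estimator $\hat m(x)$ is the value of $\theta_0$ at the minimum of
\[
\sum_{i,t}K_{h^*}(x_{it}-x)\big[y_{it}-\hat\alpha_i-\hat\beta_i\{\theta_0+\theta_1(x_{it}-x)\}\big]^2 .
\]
\end{itemize}
Step (c) is the local linear fit to $(y_{it}-\hat\alpha_i)/\hat\beta_i$ with weights $\hat\beta_i^2K_{h^*}(x_{it}-x)$. These are therefore the estimators (2)--(8) of MFCY, written without division by $\hat\beta_i$. When a minimizer is not unique, any measurable choice may be made.

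\subsection{Large Sample Properties}

Limits are taken as $T\to\infty$, with $n$, $h$ and $h^*$ depending on $T$. We work under the following conditions.
\begin{itemize}
\item[C1.] The function $m$ has a bounded second derivative on a compact interval $I$.
\item[C2.] The sequences $(x_{1t},x_{2t},\ldots)$, $t\ge1$, are i.i.d. Every $x_{it}$ takes values in $I$ and has the same density $f$, which is continuous and positive on $I$.
\item[C3.] There is a constant $\bar\sigma$ such that $\sigma_i^2(u)\le\bar\sigma^2$ for all $i$ and $u$.
\item[C4.] The kernel $K$ is a bounded symmetric density that vanishes outside $[-1,1]$.
\item[C5.] The function $m$ is not constant, and $B=\sum_{i=1}^n\beta_i^2\ge c_0n$ for some $c_0>0$.
\end{itemize}
Conditions C1--C4 correspond to those of MFCY. We spell out the usual setting of random sampling on an interval, which underlies their use of \citet{FG}. We do not need their H\"older condition on $f$ or the continuity of $\sigma_i$. Condition C2 covers both independent designs and one design shared by all curves.

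Condition C5 is used tacitly by MFCY. They divide by the sample variance of $m(x_{it})$, and they treat a variance of order $(BTh^*)^{-1}$ as being of order $(nTh^*)^{-1}$. Neither part can simply be omitted. For constant $m$ the scales are not identifiable, and curves with $\beta_i=0$ carry no information about $m$.

Write $\mathbf X$ for the covariates and $\EX$ for conditional expectation given $\mathbf X$. Positive constants $c$ and $C$ may change from line to line and do not depend on $i$, $n$ or $T$. Inequalities are asserted for large $T$. Put $\mu_2=\int u^2K(u)\,du$, $\nu_0=\int K^2$, $p(u)=(1,u)^\top$, $q(u)=(1,m(u))^\top$, and
\[
G_i^g(z)=\frac1T\sum_tK_g(x_{it}-z)\,p\Big(\frac{x_{it}-z}{g}\Big)p\Big(\frac{x_{it}-z}{g}\Big)^{\!\top},
\qquad \Gamma=\int_I qq^\top f .
\]
The matrix $\Gamma$ is positive definite because $m$ is continuous and not constant. We consider the range
\begin{equation}\label{range}
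h\to0,\qquad h^*\to0,\qquad \frac{T\min(h,h^*)}{\log T}\to\infty,\qquad n=O(T).
\end{equation}

\begin{lemma}\label{lm1}
Assume C1--C5 and \eqref{range}, and fix $x\in I$. There is an event $\cD$, determined by $\mathbf X$ and with $P(\cD)\to1$, on which the following hold uniformly in $i\le n$, $g\in\{h,h^*\}$ and $z\in\{x\}\cup\{x_{js}:j\le n,\ s\le T\}$.
\begin{itemize}
\item[(i)] The eigenvalues of $G_i^g(z)$ lie in $[c,C]$.
\item[(ii)] $G_i^g(z)=f(z)\,\diag(1,\mu_2)+o(1)$ if $[z-g,z+g]\subset I$.
\item[(iii)] $T^{-1}\sum_tq(x_{it})q(x_{it})^\top=\Gamma+o(1)$.
\end{itemize}
\end{lemma}

On $\mathbb R^T$ we use $\langle v,w\rangle=T^{-1}\sum_tv_tw_t$ and $\|v\|^2=\langle v,v\rangle$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^2$. Define $\eta_i,e_i\in\mathbb R^T$ by
\[
\eta_{it}=\sigma_i(x_{it})\epsilon_{it},\qquad e_{it}=\tilde m(x_{it})-m(x_{it}).
\]
Step (b) is affected by the initial error $e_i$ only through its weighted averages and its squared norm. The next lemma bounds both.

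\begin{lemma}\label{lm2}
In the setting of Lemma \ref{lm1}, on $\cD$, for every $i$ and every $v\in\mathbb R^T$ determined by $\mathbf X$,
\begin{align}
\EX\langle v,e_i\rangle^2&\le C(h^4+T^{-1})\max_tv_t^2,\label{lin}\\
\|e_i\|^2&\le Ch^4+\frac{C\|\eta_1\|^2}{Th}+2|N_i|,\label{quad}
\end{align}
where $N_i$ is a function of $(\mathbf X,\eta_1)$ with $\EX N_i^2\le C/(T^2h)$.
\end{lemma}

We can now state the main theorem. Let $\Delta_i=(\hat\alpha_i-\alpha_i,\hat\beta_i-\beta_i)^\top$ and
\[
r=h^2+\frac1{Th}+\frac1{\sqrt T},\qquad r^*=h^{*2}+\frac1{\sqrt{nTh^*}} .
\]

\begin{theorem}\label{th1}
Assume C1--C5 and \eqref{range}, and fix $x\in I$. There is an event $\cA$ with $P(\cA)\to1$ such that
\begin{align}
\EX\big[|\Delta_i|^2\,1_{\cA}\big]&\le C(1+\beta_i^2)\,r^2\qquad(i\le n),\label{mse1}\\
\EX\big[\{\hat m(x)-m(x)\}^2\,1_{\cA}\big]&\le C(r^2+r^{*2}).\label{mse2}
\end{align}
In particular, if $h\asymp T^{-1/3}$, then $\hat\alpha_i-\alpha_i$ and $\hat\beta_i-\beta_i$ are $O_p(T^{-1/2})$ for each fixed $i$. If also $h^*\asymp(nT)^{-1/5}$ and $n=O(T^{1/4})$, then
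\[
\hat m(x)-m(x)=O_p\big((nT)^{-2/5}\big).
\]
\end{theorem}

\begin{remark}\label{rm1}
The last two assertions are Theorem 3 of MFCY, and the right side of \eqref{mse2} is the five-term order found in their proof. The point $x$ may be an endpoint of $I$, and the parameters need not be bounded in $i$. Statements about a fixed $\Delta_i$ hold with no condition on $n$, $B$ or $h^*$: this vector involves only curves $1$ and $i$, so we may take $n=2$ and $h^*=h$.
\end{remark}

The leading constants play no part in the proof of Theorem \ref{th1}, but they can be read from the same equations. Put
\[
\zeta_i=\frac1T\sum_tq(x_{it})\eta_{it},\qquad
\kappa=\frac{\mu_2h^2}{2}\int_Iq\,m''f+\frac{\nu_0}{Th}\binom01\int_I\sigma_1^2 .
\]

\begin{theorem}\label{th2}
Assume C1--C5 and \eqref{range}. For fixed $i\ge2$ and fixed $x$ in the interior of $I$,
\begin{align}
\Delta_i&=\Gamma^{-1}\{\zeta_i-\beta_i(\zeta_1+\kappa)\}+o_p(r),\label{exp1}\\
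\hat m(x)-m(x)&=\frac{\mu_2}{2}m''(x)h^{*2}+\frac{1}{BTf(x)}\sum_{j,t}\beta_jK_{h^*}(x_{jt}-x)\eta_{jt}\nonumber\\
&\qquad+(1-B^{-1})\,q(x)^\top\Gamma^{-1}(\zeta_1+\kappa)+o_p(r+r^*).\label{exp2}
\end{align}
\end{theorem}

Let $W=m-\int_I mf$ and $V=\int_I W^2f$. The following consequence contains Theorem 4 of MFCY, in which the order of $h$ lies strictly between $T^{-1/2}$ and $T^{-1/4}$.

\begin{corollary}\label{co1}
Assume C1--C4, with $m$ not constant. If $Th^2\to\infty$ and $Th^4\to0$, then for fixed $i\ge2$
\[
\sqrt T\,\Delta_i\to_d N(0,\Gamma^{-1}\Omega_i\Gamma^{-1}),\qquad
\Omega_i=\int_Iqq^\top(\sigma_i^2+\beta_i^2\sigma_1^2)f .
\]
The limiting variance of $\sqrt T(\hat\beta_i-\beta_i)$ is $V^{-2}\int_IW^2(\sigma_i^2+\beta_i^2\sigma_1^2)f$.
\end{corollary}

\begin{remark}
Theorem \ref{th2} is the counterpart, in probability, of Theorems 1 and 2 of MFCY. For example, the second coordinate of $\Gamma^{-1}\kappa$ equals
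\[
\frac{\mu_2h^2}{2V}\int_IWm''f+\frac{\nu_0}{ThV}\int_I\sigma_1^2 .
\]
This is the population version of their $h^2P_i+Q_i/(Th)$, with $\sigma_1$ in place of the $\sigma_i$ printed in $Q_i$.
\end{remark}

MFCY define $\sqrt T$-consistency in probability, but they argue through conditional moments with no exceptional event. The last result shows that such moment bounds fail under their conditions. Thus $1_{\cA}$ cannot be deleted from \eqref{mse1} or \eqref{mse2}.

\begin{proposition}\label{pr1}
Let C2 and C4 hold with $I=[-1,1]$ and $f=1/2$. Take $m(u)=u$, $\alpha_i=0$, $\beta_i=1$ and $\sigma_i=1$, and let the errors have Student's distribution with $2.1$ degrees of freedom, scaled to unit variance. Let $n=\lceil T^{1/4}\rceil$, $h=T^{-1/3}$, $h^*=(nT)^{-1/5}$ and $x=3/4$, so that $r^2+r^{*2}\asymp T^{-1}$. With probability tending to one,
\[
\EX(\hat\beta_2-\beta_2)^2\ge cT^{-3/4}\qquad\text{and}\qquad\EX\{\hat m(x)-m(x)\}^2\ge cT^{-3/4}.
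\]
\end{proposition}

\section{Discussion}

The proof separates the two reasons for the optimal rates. First, each observation of the first curve has bounded total weight in the initial fit. Averages of the initial noise are therefore of order $T^{-1/2}$, although its pointwise order is $(Th)^{-1/2}$. Second, the pooled fit is stable under changes of the parameters, and the Cauchy--Schwarz inequality bounds their effect by their root mean squared error. That bound holds sample by sample, so the reuse of the data in step (c) needs no covariance calculation. The restriction $n=O(T^{1/4})$ is just the requirement $T^{-1/2}=O((nT)^{-2/5})$.

The range \eqref{range}, together with Remark \ref{rm1}, covers every case of Theorems 3 and 4 of MFCY. It is narrower than the range $Th\to\infty$, $nTh^*\to\infty$ stated for their intermediate expansions, and we make no claim about the remaining bandwidths. Like their theory, ours concerns one pass through steps (a)--(c) with nonrandom bandwidths.

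\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

Sections A.1--A.3 form the complete proof of the main theorem. Besides elementary inequalities and the classical limit theorems, we use only Bernstein's inequality: if the $Z_t$ are independent and centered, $|Z_t|\le M$ and $\sum_t\E Z_t^2\le\Sigma$, then
\[
P\Big(\Big|\sum_tZ_t\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2\Sigma+2My/3}\Big),\qquad y>0 .
\]

\subsection{Proof of Lemma \ref{lm1}}

\begin{proof}
For nonrandom $z\in I$, the matrix $G_i^g(z)$ is an average of $T$ independent matrices with mean
\[
\bar G^g(z)=\int_{\{u:\,z+gu\in I\}}K(u)p(u)p(u)^\top f(z+gu)\,du .
\]
Their entries are bounded by $C/g$ and have variance at most $C/g$. By Bernstein's inequality, for $0<\varepsilon\le1$, an entry of $G_i^g(z)-\bar G^g(z)$ exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-cTg\varepsilon^2)$. For $z=x_{js}$, condition on $x_{js}$ and apply the same bound to the terms with $t\ne s$. The remaining term contributes $O(1/(Tg))$.

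There are $O(T^3)$ choices of $(i,g,z)$. Take $\varepsilon^4=\log T/\{T\min(h,h^*)\}$. A union bound shows that, with probability tending to one, $G_i^g(z)=\bar G^g(z)+o(1)$ for all these choices. The same argument, with bounded summands, gives (iii).

For small $g$, the domain of integration contains $[0,1]$ or $[-1,0]$. The integral of $Kpp^\top$ over either interval is positive definite, since $K$ has mass $1/2$ there. As $f$ is bounded above and away from zero, (i) follows. Part (ii) follows from the symmetry of $K$ and the uniform continuity of $f$.
\end{proof}

\subsection{Proof of Lemma \ref{lm2}}

\begin{proof}
Fix $i$. Solving (a) gives $\tilde m(x_{it})=\sum_sS_{ts}y_{1s}$, where
\begin{equation}\label{S}
S_{ts}=\frac1TK_h(x_{1s}-x_{it})\,(1,0)\,G_1^h(x_{it})^{-1}\,p\Big(\frac{x_{1s}-x_{it}}h\Big).
\end{equation}
By Lemma \ref{lm1}(i), $|S_{ts}|$ is at most $C$ times $T^{-1}K_h(x_{1s}-x_{it})$. The sum of this last quantity over $s$ is the upper left entry of $G_1^h(x_{it})$. Since $K$ is symmetric, its sum over $t$ is the upper left entry of $G_i^h(x_{1s})$. Hence
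\begin{equation}\label{sums}
|S_{ts}|\le\frac C{Th},\qquad\sum_s|S_{ts}|\le C,\qquad\sum_t|S_{ts}|\le C .
\end{equation}
A local linear fit reproduces affine functions. Therefore $e_i=b+S\eta_1$, with
\begin{equation}\label{bias}
b_t=\sum_sS_{ts}\{m(x_{1s})-m(x_{it})-m'(x_{it})(x_{1s}-x_{it})\},
\end{equation}
and the row sums give $|b_t|\le Ch^2$. The column sums show that each entry of $S^\top v$ is at most $C\max_t|v_t|$ in absolute value. So $\langle v,S\eta_1\rangle=\langle S^\top v,\eta_1\rangle$ has mean square at most $CT^{-1}\max_tv_t^2$, which proves \eqref{lin}.

Next, $\|S\eta_1\|^2=\sum_{s,u}a_{su}\eta_{1s}\eta_{1u}$ with $a_{su}=T^{-1}\sum_tS_{ts}S_{tu}$. By \eqref{sums}, $|a_{su}|\le C/(T^2h)$ and $\sum_{s,u}|a_{su}|\le C$. The diagonal terms thus add up to at most $C\|\eta_1\|^2/(Th)$. The sum $N_i$ of the other terms satisfies
\[
\EX N_i^2\le2\bar\sigma^4\sum_{s\ne u}a_{su}^2\le\frac C{T^2h}.
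\]
Now \eqref{quad} follows from $\|e_i\|^2\le2\|b\|^2+2\|S\eta_1\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\begin{proof}
\emph{The parameters.} Let
\[
\cA_1=\cD\cap\Big\{\|\eta_1\|^2\le2\bar\sigma^2,\ \max_i|N_i|\le(Th)^{-1/4}\Big\}.
\]
The first inequality holds with probability tending to one by the law of large numbers. On $\cD$, the second fails with probability at most $Cn(Th)^{1/2}/(T^2h)\to0$. Thus $P(\cA_1)\to1$. By \eqref{quad},
\begin{equation}\label{small}
\max_i\|e_i\|=o(1)\ \text{ on }\cA_1,\qquad\EX\big[\|e_i\|^41_{\cA_1}\big]\le Cr^2 .
\end{equation}

Let $i\ge2$, and let $\tilde\Gamma_i$ be the matrix in Lemma \ref{lm1}(iii) with $\tilde m$ in place of $m$. By \eqref{small}, $\tilde\Gamma_i=\Gamma+o(1)$ on $\cA_1$, uniformly in $i$. Since $y_{it}=\alpha_i+\beta_i\tilde m(x_{it})+(\eta_{it}-\beta_ie_{it})$, the normal equations of (b) read
\begin{equation}\label{NEb}
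\tilde\Gamma_i\Delta_i=\zeta_i-\frac{\beta_i}T\sum_tq(x_{it})e_{it}+\binom01\big\{\langle e_i,\eta_i\rangle-\beta_i\|e_i\|^2\big\}.
\end{equation}
Consider the mean squares on $\cA_1$ of the four terms on the right. The first is at most $C/T$. The second and fourth are at most $C\beta_i^2r^2$, by \eqref{lin} and \eqref{small}. Given $\mathbf X$, both $e_i$ and $\cA_1$ are determined by $\eta_1$, which is independent of $\eta_i$. So the third is
\begin{equation}\label{cross}
\EX\big[\langle e_i,\eta_i\rangle^21_{\cA_1}\big]\le\frac{\bar\sigma^2}T\,\EX\big[\|e_i\|^21_{\cA_1}\big]=o(1/T).
\end{equation}
This proves \eqref{mse1} for $\cA_1$, and hence for any $\cA\subset\cA_1$. Put $d^2=B^{-1}\sum_i|\Delta_i|^2$. Summing over $i$ and using $n\le CB$, we get $\EX[d^21_{\cA_1}]\le Cr^2$.

\emph{The shape.} Let $\ell(u)=m(x)+m'(x)(u-x)$. Write the line fitted in (c) as $\ell(u)+p((u-x)/h^*)^\top\delta$, so that the first coordinate of $\delta$ is $\hat m(x)-m(x)$. The normal equations of (c) read
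\begin{equation}\label{NEc}
\Big\{\sum_i\hat\beta_i^2\,G_i^{h^*}(x)\Big\}\delta=\sum_i\hat\beta_i(\xi_i+\rho_i),
\end{equation}
where, with $k_{it}=T^{-1}K_{h^*}(x_{it}-x)\,p((x_{it}-x)/h^*)$,
\[
\xi_i=\sum_tk_{it}\eta_{it},\qquad
\rho_i=\sum_tk_{it}\big\{\beta_i(m-\ell)(x_{it})-(1,\ell(x_{it}))\Delta_i\big\}.
\]
On $\cD$ we have $|k_{it}|\le C/(Th^*)$ and $\sum_t|k_{it}|\le C$. Therefore
\begin{equation}\label{xirho}
\EX|\xi_i|^2\le\frac C{Th^*},\qquad\sum_i|\rho_i|^2\le CB(h^{*4}+d^2).
\end{equation}

Let $\cA=\cA_1\cap\{d\le1/2,\ \sum_i|\xi_i|^2\le B\}$. By Markov's inequality, $P(\cA)\to1$. On $\cA$ the triangle inequality gives $B/4\le\sum_i\hat\beta_i^2\le9B/4$, so the matrix in \eqref{NEc} has eigenvalues at least $cB$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_i(\hat\beta_i-\beta_i)\xi_i\Big|\le Bd,\qquad\Big|\sum_i\hat\beta_i\rho_i\Big|\le CB(h^{*2}+d).
\]
It follows that, on $\cA$,
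\[
|\delta|\le C\Big(\Big|\frac1B\sum_i\beta_i\xi_i\Big|+h^{*2}+d\Big).
\]
Given $\mathbf X$, the $\xi_i$ are independent and centered. The first term thus has mean square at most $C/(BTh^*)\le C/(nTh^*)$. Hence $\EX[|\delta|^21_{\cA}]\le C(r^2+r^{*2})$, which gives \eqref{mse2}.

Finally, $h\asymp T^{-1/3}$ gives $r\asymp T^{-1/2}$, and $h^*\asymp(nT)^{-1/5}$ gives $r^*\asymp(nT)^{-2/5}$. If $n=O(T^{1/4})$, these choices satisfy \eqref{range} and $r=O(r^*)$. The stated rates follow by Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{proof}
We evaluate the terms of \eqref{NEb} and \eqref{NEc}. Shrink $\cD$ so that Lemma \ref{lm1} also holds for the kernel $K^2/\nu_0$. In this proof $Y_i=o_p(a)$ means that $\max_iP(|Y_i|>\varepsilon a)\to0$ for each $\varepsilon>0$.

Call a point of $I$ \emph{inner} if it is at least $2h$ from both endpoints. The expected fraction of the design points of a curve that are not inner is $O(h)$. If $x_{it}$ or $x_{1s}$ is inner, then \eqref{S} and Lemma \ref{lm1}(ii) give
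\[
S_{ts}=T^{-1}K_h(x_{1s}-x_{it})\{1/f(x_{it})+o(1)\}.
\]
Summing, and using Lemma \ref{lm1}(ii) and the uniform continuity of $f$ and $q$, we obtain
\begin{equation}\label{col}
\sum_tS_{ts}q(x_{it})=q(x_{1s})+o(1),\qquad Th\sum_tS_{ts}^2=\frac{\nu_0}{f(x_{1s})}+o(1)
\end{equation}
for inner $x_{1s}$, and
\begin{equation}\label{row}
h^{-2}\sum_sS_{ts}(x_{1s}-x_{it})^2=\mu_2+o(1)
\end{equation}
for inner $x_{it}$. At all other points the three left sides are bounded, by \eqref{sums}.

By the first relation in \eqref{col} and a conditional variance bound,
\[
\frac1T\sum_tq(x_{it})(S\eta_1)_t=\zeta_1+o_p(T^{-1/2}).
\]
By the second, the law of large numbers and $\EX(ThN_i)^2\le Ch$,
\[
Th\|S\eta_1\|^2=\frac1T\sum_s\frac{\nu_0\eta_{1s}^2}{f(x_{1s})}+o_p(1)=\nu_0\int_I\sigma_1^2+o_p(1).
\]
As $\|b\|\le Ch^2$, we also have $\|e_i\|^2=\|S\eta_1\|^2+o_p(h^2)$. To evaluate $b$, define
\[
\omega_h(z)=h^{-2}\sup_{u\in I,\ |u-z|\le h}\big|m(u)-m(z)-m'(z)(u-z)-\tfrac12m''(z)(u-z)^2\big|.
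\]
These functions are uniformly bounded and tend to zero pointwise, so $\int_I\omega_hf\to0$. By \eqref{bias} and \eqref{row}, at inner points $h^{-2}b_t=\mu_2m''(x_{it})/2+O(\omega_h(x_{it}))+o(1)$. Hence
\[
\frac1T\sum_tq(x_{it})b_t=\frac{\mu_2h^2}2\int_Iq\,m''f+o_p(h^2).
\]
Inserting these relations and \eqref{cross} into \eqref{NEb} gives, for $i\ge2$,
\[
\Delta_i=\Gamma^{-1}\{\zeta_i-\beta_i(\zeta_1+\kappa)\}+(1+|\beta_i|)\,rR_i,\qquad R_i=o_p(1).
\]
This proves \eqref{exp1}.

By \eqref{mse1}, $\E|\zeta_i|^2\le C/T$ and $|\kappa|\le Cr$, the vectors $R_i1_{\cA}$ have uniformly bounded second moments. Consequently $\max_i\E[|R_i|1_{\cA}]\to0$. Moreover $\sum_i|\beta_i|(1+|\beta_i|)\le CB$, and $B^{-1}\sum_{i\ge2}\beta_i\zeta_i=O_p((BT)^{-1/2})=o_p(r^*)$. Since $\Delta_1=0$, we conclude that
\begin{equation}\label{avg}
\frac1B\sum_i\beta_i\Delta_i=-(1-B^{-1})\,\Gamma^{-1}(\zeta_1+\kappa)+o_p(r+r^*).
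\end{equation}

Now divide \eqref{NEc} by $B$. We know that $d=O_p(r)$ and $\delta=O_p(r+r^*)$, so the left side is $f(x)\,\diag(1,\mu_2)\delta+o_p(r+r^*)$. Replacing $\hat\beta_i$ by $\beta_i$ changes the right side by at most $d\,(B^{-1}\sum_i|\xi_i+\rho_i|^2)^{1/2}$, which is $o_p(r)$ by \eqref{xirho}. By Lemma \ref{lm1}(ii) and Taylor's formula at $x$, the first coordinate of $\rho_i$ is
\[
f(x)\big\{\tfrac12\beta_i\mu_2m''(x)h^{*2}-q(x)^\top\Delta_i\big\}+o(|\beta_i|h^{*2}+|\Delta_i|),
\]
uniformly in $i$. Summed with weights $\beta_i/B$, the remainders total $o(h^{*2}+d)$. The first coordinate of \eqref{NEc}, together with \eqref{avg}, now gives \eqref{exp2}.
\end{proof}

\subsection{Proof of Corollary \ref{co1}}

\begin{proof}
By Remark \ref{rm1} we may apply \eqref{exp1}. Here $\sqrt T\kappa\to0$ and $\sqrt Tr\to1$. The vector $\zeta_i-\beta_i\zeta_1$ is an average of $T$ i.i.d.\ centered vectors. Their covariance matrix is $\Omega_i$, because $\epsilon_{it}$ and $\epsilon_{1t}$ are independent of each other and of $\mathbf X$. The central limit theorem gives the first claim. The second follows because the second coordinate of $\Gamma^{-1}q$ is $W/V$.
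\end{proof}

\subsection{Proof of Proposition \ref{pr1}}

\begin{proof}
We show that one large error in the first curve shrinks all the estimated scales. Take $\cD$ as in the proof of Theorem \ref{th2}. Fix a design in $\cD$ for which at least $T/3$ indices $s$ have $|x_{1s}|\le1/2$; such designs have probability tending to one. Let $L=T\sqrt h=T^{5/6}$. For one such $s$, condition on $\epsilon_{1s}=\tau\in[L,2L]$. The estimates below refer to this conditional law and are uniform in $s$, $\tau$ and the design.

Write $e_i=e_i'+w_i$, where $w_{it}=\tau S_{ts}$ and $e_i'$ is the initial error computed with $\eta_{1s}$ replaced by zero. As in \eqref{small}, $\max_i\|e_i'\|=o(1)$ on an event that is determined by the first curve's errors and has probability tending to one. By \eqref{sums} and \eqref{col}, uniformly in $i$,
\[
\frac1T\sum_t|w_{it}|\le C\sqrt h,\qquad\|w_i\|^2=\lambda+o(1),\qquad\lambda=\frac{2\nu_0\tau^2}{L^2}\in[2\nu_0,8\nu_0].
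\]
On that event, therefore, $\tilde\Gamma_i=\diag(1,\frac13+\lambda)+o(1)$, and the right side of \eqref{NEb} is $(0,-\lambda)^\top+o(1)$ plus terms of mean square $O(1/T)$. Put $\gamma=1/(1+3\lambda)$. Since $n\to\infty$, it follows that
\[
\hat\beta_2=\gamma+o_p(1),\qquad\frac1n\sum_{i=1}^n\big|\Delta_i-(0,\gamma-1)^\top\big|^2=o_p(1).
\]
The point $x_{1s}$ lies outside the window of step (c), so $n^{-1}\sum_i|\xi_i|^2=o_p(1)$. Also $\ell=m$. After division by $nf(x)$, equation \eqref{NEc} becomes
\[
\{\gamma^2\diag(1,\mu_2)+o_p(1)\}\,\delta=\gamma(1-\gamma)(x,0)^\top+o_p(1).
\]
Thus $\hat m(x)-m(x)=3\lambda x+o_p(1)$.

With conditional probability tending to one, then, both estimation errors exceed a fixed positive constant in absolute value. Since $TL^{-2.1}\to0$, we may require in addition that $|\epsilon_{1t}|<L$ for all $t\ne s$. Integrate over $\tau\in[L,2L]$. For each of the at least $T/3$ indices $s$, this gives an event of probability at least $cL^{-2.1}=cT^{-7/4}$ on which both errors exceed that constant. These events are disjoint, so both conditional mean squared errors are at least $cT^{-3/4}$.
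\end{proof}

\begin{thebibliography}{99}

\bibitem[Fan and Gijbels(1996)]{FG}
Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall, London.

\bibitem[H\"ardle and Marron(1990)]{HM}
H\"ardle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. \emph{Annals of Statistics} 18, 63--89.

\bibitem[Kneip and Engel(1995)]{KE}
Kneip, A. and Engel, J. (1995). Model estimation in nonlinear regression under shape invariance. \emph{Annals of Statistics} 23, 551--570.

\bibitem[Lawton et al.(1972)]{Lawton}
Lawton, W. H., Sylvestre, E. A. and Maggio, M. S. (1972). Self modeling nonlinear regression. \emph{Technometrics} 14, 513--532.

\bibitem[Ma et al.(2015)]{MFCY}
Ma, W., Feng, Y., Chen, K. and Ying, Z. (2015). Functional and parametric estimation in a semi- and nonparametric model with application to mass-spectrometry data. \emph{International Journal of Biostatistics} 11, 285--303. Preprint arXiv:1305.1385 (2013).

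\bibitem[Newey(1994)]{Newey}
Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.

\bibitem[Speckman(1988)]{Speckman}
Speckman, P. (1988). Kernel smoothing in partial linear models. \emph{Journal of the Royal Statistical Society, Series B} 50, 413--436.

\bibitem[Stone(1977)]{Stone}
Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Vimond(2010)]{Vimond}
Vimond, M. (2010). Efficient estimation for a subclass of shape invariant models. \emph{Annals of Statistics} 38, 1885--1912.

\bibitem[Zareamoghaddam et al.(2020)]{ZAP}
Zareamoghaddam, H., Ahmed, S. E. and Provost, S. B. (2020). Shrinkage estimation applied to a semi-nonparametric regression model. \emph{International Journal of Biostatistics}, doi:10.1515/ijb-2018-0109.

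\end{thebibliography}

\end{document}
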